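\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\textbf{\textit{#1}}}

\title{The Optimal Rate of Model-Free Feedback Optimization Is $\exp(-\Theta(t/\log t))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free methods often observe their cost only through a stable dynamical system, such as a physical plant or a consensus tracker. For a smooth and strongly convex cost, linear convergence is available if the dynamics are absent or if gradients are known. We prove that no linear rate can be guaranteed when both difficulties are present. Over contracting plants of arbitrary order with Lipschitz derivatives, the optimal time to reach accuracy $\eps$ is of order $\tau\log(1/\eps)\log\log(1/\eps)$, where $\tau$ is the time constant and the number of inputs is fixed. The lower bound holds for every randomized controller and every exploration signal, even with known linear dynamics, a measured state, and exact cost readings. It is attained by a deterministic algorithm, \texttt{TLFree}, which learns and subtracts the transient. For plants that are only Lipschitz, the optimal time becomes $\tau\log^2(1/\eps)$.
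\end{abstract}

\section{Introduction}

Many optimization algorithms in control never evaluate their objective. They apply an input to a stable system and read a number that would equal the objective if the input were held forever. In extremum seeking and model-free feedback optimization, this system is a physical plant. In distributed optimization, it can be the communication protocol.

The \texttt{ARGFree} method of Mehrnoosh, Speciale, Brumali, Notarstefano, and Bianchin~\cite{src} is an example of the second kind. It addresses the aggregative problem~\cite{lxh}
\begin{equation}\label{eq:agg}
\min_x\ f(x)=\frac1N\sum_{i=1}^N\tilde f_i\Big(x_i,\ \frac1N\sum_{j=1}^N\phi_j(x_j)\Big),
\end{equation}
and its agents read $f$ through a cascade of two consensus trackers. The analysis in~\cite{src} exposes a conflict: the exploration signal must change to reveal a gradient, and every change disturbs the trackers. That paper eases the conflict by adding momentum to the exploration, states convergence to a neighborhood of the optimizer, and proposes feedback optimization as a next step.

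How much of this conflict can a better design remove? Suppose that the cost is smooth and strongly convex and that readings are exact. Without dynamics, finite differences give a linear rate~\cite{ns}. With dynamics and gradient information, feedback controllers also give a linear rate~\cite{col,bia}. One might expect a well-shaped, decaying exploration signal to achieve the same with dynamics and no gradients. We show that none does, and we determine the rate that is achievable.

\paragraph{Related work}
\textit{Model-free feedback optimization:} He et al.~\cite{he} and Mehrnoosh and Bianchin~\cite{mb} bound stationarity for nonconvex costs, with a residual caused by the transient. The second paper assumes a uniform bound on the transient and leaves its relaxation open. Aggregative problems with agent dynamics and measured gradients are treated in~\cite{cmn}.

\textit{Extremum seeking:} Classical designs separate time scales~\cite{kw} or wait for the plant to settle before each reading~\cite{tp}. Identifying a dynamic model to avoid waiting goes back at least to~\cite{bi}. Decaying dithers give local exponential convergence under smoothness assumptions stronger than a Lipschitz gradient~\cite{ydk}.

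\textit{Lower bounds:} The complexity of optimization from exact values has been studied for static oracles, from~\cite{ny} to the recent works~\cite{ker,wu,dorn}. We know of no earlier result showing that stable dynamics destroy linear convergence. Our proof measures the information in Gaussian observations by a log-determinant, as in Bayesian optimization~\cite{skks}. Its last step, a sum over dyadic scales, is in the spirit of the data-structure bounds of~\cite{pd}.

\paragraph{Contributions}
First, we give an algorithm that converges to the exact optimizer in time $O(n\tau\log(1/\eps)\log\log(1/\eps))$ for smooth plants with $n$ inputs (Theorem~\ref{thm:upper}). Second, and mainly, we prove the lower bound $\Omega(\tau\log(1/\eps)\log\log(1/\eps))$ for all controllers (Theorem~\ref{thm:lower}). For a scalar input, the two bounds agree up to an absolute constant. Third, we treat the regularity considered in~\cite{src}, where only the steady-state cost is smooth. There the optimal order in $\tau$ and $\eps$ is $\tau\log^2(1/\eps)$, so waiting for the transient to vanish is optimal (Theorem~\ref{thm:lip}).

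\paragraph{Organization}
Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:limits} states the lower bounds. The theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:app} returns to aggregative optimization, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendices.

\paragraph{Notation}
Norms are Euclidean or induced, logarithms are natural, and $e_i$ is the $i$th unit vector. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The letters $c,C$ denote positive absolute constants.

\section{Problem setting}\label{sec:setting}

\subsection{Problem formulation}

Consider a plant with input $x_t\in\R^n$, state $\xi_t\in\R^p$, and scalar cost reading $y_t$:
\begin{equation}\label{eq:plant}
\xi_t=F(\xi_{t-1},x_t),\qquad y_t=h(\xi_t),\qquad t=1,2,\dots
\end{equation}
The order $p$ is finite but arbitrary. Fix $\tau\ge1$ and $M,\kappa\ge4$, and let $\rho=e^{-1/\tau}$.

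\begin{assumption}[\head{Contraction}]\label{as:plant}
We have $F(0,0)=0$, $\|\xi_0\|\le M$, and
\begin{align*}
\|F(\xi,x)-F(\xi',x')\|&\le\rho\|\xi-\xi'\|+M\|x-x'\|,\\
|h(\xi)-h(\xi')|&\le M(1+\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.
\end{align*}
\end{assumption}

Each constant input $x$ then has a unique equilibrium $\pi(x)$.

\begin{assumption}[\head{Steady-state cost}]\label{as:cost}
The function $f=h\circ\pi$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient. Its minimizer satisfies $\|x^*\|\le1$.
\end{assumption}

\begin{assumption}[\head{Smoothness}]\label{as:smooth}
The maps $F$ and $h$ have $M$-Lipschitz derivatives.
\end{assumption}

We call a plant \emph{Lipschitz} if it satisfies Assumptions~\ref{as:plant}--\ref{as:cost}, and \emph{smooth} if it satisfies all three. We write $\xi^*=\pi(x^*)$. Controllers are subject to two requirements:
\begin{itemize}
\item[(R1)] They know $n,\tau,M,\kappa$ and the target accuracy, but not the plant.
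\item[(R2)] The input $x_t$ is a measurable function of $y_1,\dots,y_{t-1}$ and of a random seed.
\end{itemize}
Memory, computation, and input size are unrestricted. Sinusoidal dithers, random perturbations, and exploration momentum are all covered.

\begin{problem}[\head{Optimal convergence time}]
Let $T_{\rm sm}(\eps)$ be the least $T$ for which some controller achieves
\begin{equation}\label{eq:goal}
\|x_T-x^*\|+\|\xi_T-\xi^*\|\le\eps
\end{equation}
with probability at least $1/2$ on every smooth plant. Define $T_{\rm Lip}(\eps)$ likewise for Lipschitz plants. Determine their growth as $\eps\to0$.
\end{problem}

Throughout, ``small $\eps$'' means below a threshold that depends only on $n,\tau,M,\kappa$.

\subsection{Preliminaries}

\paragraph{Gaussian conditioning}
Let $W$ be a finite linear combination of fixed functions with independent standard Gaussian coefficients. Suppose that $W$ is observed at points $\xi_0,\dots,\xi_t$, each chosen from the earlier observations. By induction on $t$, its conditional law is the same as if the realized points had been fixed in advance. A linear functional $Z$ of $W$ is therefore conditionally Gaussian, with standard deviation
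\begin{equation}\label{eq:post}
\min_{c_0,\dots,c_t}\ \sd\Big(Z-\sum_{s\le t}c_sW(\xi_s)\Big).
\end{equation}
Here and below, $\sd$ is computed under the prior law of $W$, with all points and weights held fixed.

\paragraph{Matrices}
We use Hadamard's determinant inequality and Weyl's inequality $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. We also use that passing to a submatrix does not increase any $\sigma_i$~\cite{hj}. The next lemma says that a triangular Toeplitz matrix with a large entry near its diagonal has a large minor of almost full size.

\begin{lemma}[\head{Toeplitz minors}]\label{lem:toep}
Let $S\ge8$ and $m>2S^6$ be integers. Let $a_0,\dots,a_{m-1}$ be real numbers with $\max_{i\le S^3}|a_i|\ge1$ and $\max_i|a_i|\le\exp(S^{13})$. Put $a_i=0$ for $i<0$. Then, for some $0\le k\le2S^6$,
\[
\big|\det(a_{k+i-i'})_{0\le i,i'<m-k}\big|\ge\exp(-3S^{10}m).
\]
\end{lemma}

The proof is in Appendix~\ref{app:toep}.

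\section{The \texttt{TLFree} algorithm: design and convergence guarantees}\label{sec:alg}

\subsection{The \texttt{TLFree} algorithm}

At distance $\delta$ from the optimizer, a move of size $\delta$ changes $f$ by about $\delta^2$ but causes a transient of size $\delta$. Waiting it out takes time $\tau\log(1/\delta)$ per move. The \texttt{T}ransient-\texttt{L}earning gradient-\texttt{Free} algorithm instead keeps estimates $\hat g_s$ of the impulse response and subtracts the predicted transient.

The impulse response depends on the operating point, so these estimates expire. Those at long lags expire slowly and are refreshed rarely. Given a parameter $\Lambda\ge1$, define
\[
\vartheta=\rho^{1/4},\qquad \delta_k=e^{-(k-1)/(2\kappa)},\qquad D_\ell=\lceil\tau(4\ell/\kappa+\Lambda)\rceil .
\]

\begin{algo}[\head{\texttt{TLFree}}]\label{alg}
Set $a_1=0$ and $\hat g_s=0\in\R^n$ for all $s\ge0$. For $k=1,2,\dots$:
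\begin{enumerate}
\item Let $\ell_k$ be the largest power of two dividing $k$. Set $D=D_{\ell_k}$, $\eta=\vartheta^D$, and $b=\delta_k\eta^3$.
\item Apply $a_k$ for $12D$ steps, the last at time $t^0$.
\item For $i=1,\dots,n$, apply $a_k+be_i$ for one step, at time $t^i$, and then apply $a_k$ for $12D$ steps.
\item With $\tilde y_t=y_t-\sum_{s=12D}^{t-1}\hat g_s^\top(x_{t-s}-a_k)$, refresh
\[
(\hat g_s)_i\gets(\tilde y_{t^i+s}-\tilde y_{t^0})/b\qquad(0\le s<D,\ 1\le i\le n).
\]
\item Set $a_{k+1}=a_k-\kappa^{-1}\sum_{s\ge0}\hat g_s$.
\end{enumerate}
\end{algo}

\subsection{Convergence guarantees for \texttt{TLFree}}

The following lemma, proved in Appendix~\ref{app:lin}, identifies the quantities that the algorithm estimates.

\begin{lemma}[\head{Impulse response}]\label{lem:lin}
There is $K\ge1$, polynomial in $M$ and $\tau$, with the following property. Every smooth plant admits vectors $g_s(a)\in\R^n$ such that, for $\|a\|,\|a'\|\le2$,
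\begin{equation}\label{eq:kernel}
\sum_{s\ge0}g_s(a)=\nabla f(a),\qquad \|g_s(a)\|\le K\vartheta^{2s},\qquad \|g_s(a)-g_s(a')\|\le K\vartheta^{2s}\|a-a'\|,
\end{equation}
and, for every input sequence,
\begin{equation}\label{eq:taylor}
\Big|y_t-f(a)-\sum_{s<t}g_s(a)^\top(x_{t-s}-a)\Big|\le K\Big(\vartheta^{2t}+\sum_{s<t}\vartheta^{2s}\|x_{t-s}-a\|^2\Big).
\end{equation}
\end{lemma}

\begin{theorem}[\head{Convergence of Algorithm~\ref{alg}}]\label{thm:upper}
Let $\Lambda$ be a sufficiently large absolute multiple of $\log(n\tau M)$. On every smooth plant, Algorithm~\ref{alg} satisfies
\[
\|x_t-x^*\|+\|\xi_t-\xi^*\|\le\exp\Big(-\frac{c\,t}{n\tau\log t}\Big)
\]
for all $t$ beyond a threshold depending only on $n,\tau,M,\kappa$. In particular, for small $\eps$,
\[
T_{\rm sm}(\eps)\le Cn\tau\log(1/\eps)\log\log(1/\eps).
\]
\end{theorem}

The proof is in Section~\ref{sec:pfupper}. The constants $\kappa$ and $M$ affect only terms of order $\log(1/\eps)$. The leading term is the cost of the refresh schedule.

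\section{Limits of exploration design}\label{sec:limits}

Our main result shows that this cost cannot be avoided.

\begin{theorem}[\head{Impossibility of a linear rate}]\label{thm:lower}
For every $n\ge1$ and small $\eps$,
\[
T_{\rm sm}(\eps)\ge c\,\tau\log(1/\eps)\log\log(1/\eps).
\]
The bound holds even if $F$ is linear and known, the state is measured, and $I\preceq\nabla^2h\preceq3I$.
\end{theorem}

The hard plants have order $O(\tau\log(1/\eps)\log\log(1/\eps))$. The theorem therefore excludes any linear convergence bound expressed through $n,\tau,M,\kappa$. With Theorem~\ref{thm:upper}, it shows that the best guaranteed error at time $t$ is $\exp(-\Theta(t/\log t))$.

The proof rests on three observations.
\begin{enumerate}
\item To gain accuracy, a controller must find a combination of readings in which the transients cancel. By time invariance, shifts of that combination also cancel. Readings taken shortly before a gain are thus nearly predictable.
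\item The optimizer is unpredictable, so following it makes the input rich enough to excite many lags of the impulse response.
\item The impulse response near the optimizer is new at every scale. The readings must therefore absorb much information about it, whether the controller wants this or not.
\end{enumerate}
These facts are compatible only if progress repeatedly stalls, at every time scale.

Without Assumption~\ref{as:smooth}, the transient cannot be learned to any advantage in the order of convergence.

\begin{theorem}[\head{Lipschitz plants}]\label{thm:lip}
For small $\eps$,
\[
c\,\tau\log^2(1/\eps)\le T_{\rm Lip}(\eps)\le Cn\kappa\tau\log^2(1/\eps).
\]
The lower bound holds for plants of order $n+1$.
\end{theorem}

\section{Convergence analysis and proofs of the lower bounds}\label{sec:analysis}

Section~\ref{sec:pfupper} proves Theorem~\ref{thm:upper}, Sections~\ref{sec:prior}--\ref{sec:pflower} prove Theorem~\ref{thm:lower}, and Section~\ref{sec:pflip} proves Theorem~\ref{thm:lip}. For both lower bounds it suffices to take $n=1$. Further inputs can be copied into extra state coordinates and charged their squared norm, which reveals nothing.

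\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

Let $K'$ denote quantities polynomial in $M$ and $\tau$. We show by induction that $\|a_k-x^*\|\le\delta_k$, and that every lag refreshed in iteration $k$ satisfies
\begin{equation}\label{eq:fresh}
\|\hat g_s-g_s(a_k)\|\le\delta_k\eta^2\le\delta_k\vartheta^{2s}.
\end{equation}

\emph{Stored estimates.} We claim that at the start of iteration $k$,
\begin{equation}\label{eq:stale}
\|\hat g_s-g_s(a_k)\|\le6K\delta_k\vartheta^s\qquad\text{for all }s\ge0.
\end{equation}
For $k=1$ this follows from~\eqref{eq:kernel}. If lag $s$ was last refreshed in iteration $k'<k$, then~\eqref{eq:kernel} and~\eqref{eq:fresh} bound its error by $3K\delta_{k'}\vartheta^{2s}$. For $s<D_1$ we have $k'=k-1$, which gives~\eqref{eq:stale}.

For $s\ge D_1$, let $\ell\ge2$ be the least power of two with $s<D_\ell$. Then $s\ge D_{\ell/2}$, so $\vartheta^s\le e^{-\ell/(2\kappa)}$. This lag is refreshed in every iteration divisible by $\ell$. Either $k-k'\le\ell$, or it has never been refreshed, $k\le\ell$, and its error is at most $K\vartheta^{2s}$. Both cases give~\eqref{eq:stale}.

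\emph{New estimates.} Each iteration lasts at least $12\tau$ steps, and the inputs of iteration $k'$ lie within $2\delta_{k'}$ of $x^*$. At any time $t$ in iteration $k$, it follows that
\begin{equation}\label{eq:past}
\|x_{t-s}-x^*\|\le4\delta_k\vartheta^{-s/2}\qquad(0\le s<t).
\end{equation}
At the times used in step~4, the last $12D$ inputs equal $a_k$, apart from the current impulse. At these times also $\vartheta^{2t}\le\delta_k^2\eta^6$. Combining \eqref{eq:taylor}, \eqref{eq:stale}, and \eqref{eq:past} gives
\[
|\tilde y_{t^0}-f(a_k)|\le K'\delta_k^2\eta^6,\qquad
|\tilde y_{t^i+s}-f(a_k)-b\,(g_s(a_k))_i|\le K'\delta_k^2\eta^6 .
\]
The refreshed error is at most $2\sqrt nK'\delta_k\eta^3$. Since $\eta\le e^{-\Lambda/4}$, this proves~\eqref{eq:fresh}.

\emph{Descent.} Using $D\eta\le4\tau$, the gradient error in step~5 is at most
\[
\delta_k\Big(D\eta^2+\frac{6K\eta}{1-\vartheta}\Big)\le\frac{\delta_k}2.
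\]
An exact gradient step contracts the distance to $x^*$ by $1-1/\kappa$. Hence $\|a_{k+1}-x^*\|\le(1-\frac1{2\kappa})\delta_k\le\delta_{k+1}$, which closes the induction.

\emph{Time.} By~\eqref{eq:past} and contraction, the error in~\eqref{eq:goal} is at most $K'\delta_k$ throughout iteration $k$. Since $\sum_{k'\le k}\ell_{k'}\le k(1+\log_2k)$, the first $k$ iterations last
\[
O\big(n\tau k\,(\Lambda+\kappa^{-1}\log 2k)\big)
\]
steps. A large time $t$ therefore belongs to an iteration with $k/\kappa\ge ct/(n\tau\log t)$. This proves the theorem. \qed

\subsection{A random plant}\label{sec:prior}

We turn to Theorem~\ref{thm:lower}. Replacing $\tau$ by $\lfloor\tau\rfloor$ shrinks the class, so assume that $\tau$ is an integer. Let $S$ be the largest even integer with $2S^{12}\le\log(1/\eps)$, and set $\Delta=S^{11}$. Suppose that a controller solves the problem at a time $T\le\tau S^{12}\log S$. It suffices to prove
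\begin{equation}\label{eq:target}
T\ge\tau S^{12}\log S/8000.
\end{equation}
We take $S$ large compared with $\tau$. We write $a\lesssim b$ for $a\le S^{O(1)}b$, with an absolute exponent.

\emph{Dynamics.} Let $p=T+1$ and $x_t=0$ for $t\le0$. The plant is the lossy delay line
\[
\xi_t=\gamma\,(x_t,\ \rho x_{t-1},\ \dots,\ \rho^{p-1}x_{t-p+1}),
\]
with coordinates indexed from $0$. We choose $\gamma\in[p^{-1/2},1]$ so that $\pi(x)=xv$ with $\|v\|=1$. Define $B\xi=\rho^{-1}((\xi)_1,\dots,(\xi)_{p-1},0)$. Then $\|B\|\le\rho^{-1}$, $B^p=0$, and $B\xi_t=\xi_{t-1}$ for all $t\le T$.

\emph{Cubes.} For each side length $\omega\in\{e^{-i}:i=0,\dots,S^{13}\}$, take the $p+1$ cubical grids of side $\omega$ shifted by $\frac{j\omega}{p+1}(1,\dots,1)$, $j=0,\dots,p$. Keep the cubes that meet the ball of radius $\exp(S^{13})$ about the origin.

For a cube $Q$ with side $\omega_Q$ and center $o_Q$, let $\chi_Q:\R^p\to[0,1]$ be a product of smooth one-dimensional cutoffs. We take it supported inside $Q$ and equal to one at depth at least $\omega_Q/(4p+4)$, with $\|\nabla^i\chi_Q\|\lesssim\omega_Q^{-i}$ for $i=1,2$.

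Each coordinate of a point $\xi$ is closer than $\omega/(2p+2)$ to the hyperplanes of at most one grid. There are $p$ coordinates and $p+1$ grids. So, for $\xi$ in the ball, some cube of side $\omega$ has $\chi_Q=1$ within distance $\omega/(4p+4)$ of $\xi$. We call it \emph{the cube of side $\omega$ at $\xi$}. Its diameter is $\sqrt p\,\omega$.

\emph{Cost.} With independent standard Gaussian $\alpha_Q\in\R$ and $\beta_Q\in\R^p$, let
\[
V_0(\xi)=\sum_Q\chi_Q(\xi)\big(\omega_Q^2\alpha_Q+\omega_Q\langle\beta_Q,\xi-o_Q\rangle\big).
\]
Let $V_1,V_2,\dots$ be independent copies of $V_0$, and put
\[
W(\xi)=\lambda\sum_{l\ge0}\rho^{2l}V_l(B^l\xi),\qquad h(\xi)=\|\xi\|^2+W(\xi).
\]
The terms with $l\ge p$ add up to a single Gaussian constant. The symbols $\alpha_Q,\beta_Q$ always refer to $V_0$. We write $W'(z)=\frac{d}{dz}W(zv)$, so that $f'(z)=2z+W'(z)$.

The fields $V_0,\dots,V_{p-1}$ involve $\exp(S^{O(1)})$ coefficients. With probability $1-o(1)$, all are $\lesssim1$ in modulus. Each point lies in the supports of $\lesssim1$ cutoffs, and $\rho^{2l}\|B^l\|^2\le1$. Hence, for $\lambda$ a suitable fixed negative power of $S$, the event
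\[
\mathcal E=\{\|\nabla W\|\le1\text{ and }\|\nabla^2W\|\le1\text{ everywhere}\}
\]
has probability $1-o(1)$. On $\mathcal E$ the plant is smooth in our sense, $1\le f''\le3$, and $|x^*|\le1$. The same overlap bound gives
\begin{equation}\label{eq:var}
\sd W(\xi)\lesssim1,\qquad \sd\big(W'(z)-W'(z')\big)\lesssim|z-z'|.
\end{equation}

The copies $V_l$ provide a shift inequality. For any real $a_s$ and any $i\ge0$,
\begin{equation}\label{eq:shift}
\sd\Big(\sum_{s=0}^Ta_sW(\xi_{s-i})\Big)\le e^{2i/\tau}\,\sd\Big(\sum_{s=0}^Ta_sW(\xi_s)\Big).
\end{equation}
Indeed, let $\nu_l$ be the variance of $\sum_sa_sV_0(\xi_{s-l})$. The variances of the two sums in~\eqref{eq:shift} are $\lambda^2\sum_l\rho^{4l}\nu_{l+i}$ and $\lambda^2\sum_l\rho^{4l}\nu_l$.

By averaging, we can fix the seed of the controller so that $\mathcal E$ and~\eqref{eq:goal} hold together with probability at least $1/3$. We also give the controller $W(\xi_0)$ for free. Since it knows the state, its observations are equivalent to $W(\xi_0),W(\xi_1),\dots$

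\subsection{Properties of a typical run}

On $\mathcal E$, measure progress by
\[
r_t=\sup_{s\ge0}\rho^s|x_{t-s}-x^*|,\qquad \theta_u=\min\{0\le t\le T:\ r_t\le e^{-u}\},
\]
with $\min\emptyset=\infty$. For $t\le T$,
\begin{equation}\label{eq:r}
r_t\ge\rho\,r_{t-1},\qquad |x_t-x^*|\le r_t,\qquad \gamma r_t\le\|\xi_t-\xi^*\|\le\sqrt p\,r_t.
\end{equation}

\begin{lemma}[\head{Typical runs}]\label{lem:typ}
The following hold on $\mathcal E$, outside an event of probability $o(1)$.
\begin{itemize}
\item[(a)] $|x^*|>e^{-\Delta}$.
\item[(b)] For each $1\le t\le T$ there are weights $c_0,\dots,c_{t-1}$ with
\[
\sd\Big(W'(x_t)-\sum_{s<t}c_sW(\xi_s)\Big)\le S^{14}|x_t-x^*|.
\]
\item[(c)] Let $u\in[\Delta,(S+1)\Delta]$ and $\ell\in[1,S]$ be integers, and set $H=\ell\Delta$ and $m=\tau H$. Suppose that $1\le\theta_u\le T-m+1$, that $\theta_{u+S}\le\theta_u+S^3$, and that $r_t\le e^{H-u}$ for $\theta_u\le t<\theta_u+m$. Then
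\[
X=(x_{\theta_u+i-s})_{0\le i,s<m}\quad\text{satisfies}\quad\sigma_{m/8}(X)\ge e^{-u-H}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
A Gaussian variable with standard deviation $U>0$ lies in $[-w,w]$ with probability at most $w/U$. On $\mathcal E$ we have $|f'(z)|\le3|z-x^*|$.

(a) The cube of side $1$ at the origin gives $\sd W'(0)\ge\lambda\gamma$. The failure probability is at most $3e^{-\Delta}/(\lambda\gamma)$.

(b) The observations before time $t$ determine $x_t$. Let $U$ be the conditional standard deviation of $f'(x_t)$. By~\eqref{eq:post}, failure at time $t$ implies $|f'(x_t)|<3U/S^{14}$. The total failure probability is at most $3T/S^{14}$.

(c) Fix $u$, $\ell$, a time $t\ge1$, and the observations before $t$. These determine the inputs up to $x_t$. Call an outcome \emph{bad} if it lies in $\mathcal E$, produces these observations, has $\theta_u=t$, and violates (c).

We first show that all bad outcomes have nearly the same inputs just after $t$. Take two of them, with inputs $x,x'$ and matrices $X,X'$, and set
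\[
a_i=e^{u+S}(x_{t+i}-x'_{t+i}).
\]
Then $a_i=0$ for $i\le0$. Both minimizers lie within $e^{-u}$ of $x_t$, so $|a_i|\le4e^{H+S}$ for $i<m$. The matrix $(a_{i-s})=e^{u+S}(X-X')$ has $\sigma_1\le4me^{H+S}$ and, by Weyl's inequality, $\sigma_{m/4}\le2e^{S-H}$. Each of its minors of size at least $3m/4$ therefore has modulus at most
\[
(4me^{H+S})^{m/4}(2e^{S-H})^{m/2}\le e^{-Hm/5}.
\]
Since $H\ge S^{11}$, Lemma~\ref{lem:toep} forces $|a_i|<1$ for all $i\le S^3$.

Now fix one bad outcome, if there is any, and let $z_i$ be its input at time $t+i$, for $0\le i\le S^3$. Every bad outcome has $\theta_{u+S}\le t+S^3$. Its minimizer thus satisfies $|x^*-z_i|\le2e^{-u-S}$ for some $i$, and then $|f'(z_i)|\le6e^{-u-S}$.

Consider an index $i$ that occurs in this way. Since $\theta_u=t$, the point $z_iv$ is at distance at least $\gamma e^{-u}/2$ from $\xi_0,\dots,\xi_{t-1}$. The cube $Q$ of side $e^{-u-S/2}$ at $z_iv$ contains none of these states, so $\beta_Q$ has not entered any observation. The conditional standard deviation of $f'(z_i)$ is hence at least $\lambda\gamma e^{-u-S/2}$.

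The bad outcomes therefore have conditional probability $\lesssim e^{-S/2}$. A union bound over $u,\ell,t$ completes the proof.
\end{proof}

Fix from now on one run that satisfies $\mathcal E$, \eqref{eq:goal}, and (a)--(c). The rest of the argument is deterministic, and variances refer to the prior at these fixed states. We have $r_T\le\eps/\gamma\le e^{-(S+1)\Delta}$. By~\eqref{eq:r}, $r_t\le e^{T/\tau}$ for all $t\le T$, so every state lies in the ball covered by the cubes.

\subsection{Checkpoints}

For $j=1,\dots,S$, split $[j\Delta,j\Delta+\Delta/2]$ into intervals of length $S$. One of them, $[u_j,u_j+S]$, is crossed in time
\[
\theta_{u_j+S}-\theta_{u_j}\le2ST/\Delta\le S^3.
\]
Put $t_j=\theta_{u_j+S}$. For $j\ge2$, \emph{stage $j$} is the time interval $(t_{j-1},t_j]$, and $T_j$ is its length. The inequality $r_t\ge\rho r_{t-1}$ gives
\begin{equation}\label{eq:speed}
T_j\ge\tau(u_j-u_{j-1})\ge\tau\Delta/2,\qquad r_t>e^{-u_j-S-1}\quad(t\le t_j).
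\end{equation}

Recent progress keeps the state away from all earlier states:
\begin{equation}\label{eq:sep}
\|\xi_t-\xi_s\|\ge\exp\big(-u_j-(t-t_j)/\tau-2S^3\big)\qquad(t_j\le t\le T,\ 0\le s<t).
\end{equation}
To see this, let $d=t-s$ and follow $r$ along the times $t_j,t_j-d,t_j-2d,\dots$ It starts at most $e^{-u_j-S}$ and exceeds $e^{-u_j}$ once the time drops below $\theta_{u_j}$. This includes negative times, by (a). At most $S^3+1$ steps are needed. Hence some $t'\in[\theta_{u_j},t_j]$ has
\[
|r_{t'}-r_{t'-d}|\ge e^{-u_j}/(2S^3+2).
\]
Inequality~\eqref{eq:sep} now follows from
\[
\|\xi_t-\xi_s\|\ge\gamma\sup_{i\ge0}\rho^i|x_{t-i}-x_{t-d-i}|\ge\gamma\rho^{t-t'}|r_{t'}-r_{t'-d}|.
\]

Let $\Sigma_j$ be the conditional covariance of $(W(\xi_t))_{t_{j-1}<t\le t_j}$ given $(W(\xi_t))_{0\le t\le t_{j-1}}$, and put
\[
\Phi_j=\tfrac12\log\det\Sigma_j.
\]
We next bound these quantities from above and from below.

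\subsection{Upper bound for $\Phi_j$}

\begin{lemma}[\head{Progress makes readings predictable}]\label{lem:up}
For $2\le j\le S$, we have $\Phi_j\le-2u_jT_j+2T_j^2/\tau$.
\end{lemma}

\begin{proof}
Write $u=u_j$, $z=x_{\theta_u}$, and $z'=x_{t_j}$. Let $(c_s)$ and $(c'_s)$ be the weights of Lemma~\ref{lem:typ}(b) at times $\theta_u$ and $t_j$, extended by zero. Define
\[
a_i=e^{-u}(c'_{t_j-i}-c_{t_j-i})\qquad(0\le i\le t_j).
\]
Since $|z-z'|\le2e^{-u}$, part (b) and~\eqref{eq:var} give
\begin{equation}\label{eq:rel}
\sd\Big(\sum_ia_iW(\xi_{t_j-i})\Big)\lesssim e^{-2u}.
\end{equation}
We check that $a_0,\dots,a_{T_j-1}$ satisfy the hypotheses of Lemma~\ref{lem:toep}.

\emph{A large early entry.} Let $Q$ be the cube of side $\omega=e^{-u-S/2}$ at $z'v$. It contains no state before time $\theta_u$. The coefficient of $(\beta_Q)_0$ in $W'(z')-\sum_sc'_sW(\xi_s)$ is thus
\[
\lambda\omega\Big(\gamma-\sum_{\theta_u\le s<t_j}c'_s\,\chi_Q(\xi_s)\,(\xi_s-o_Q)_0\Big).
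\]
By (b), its modulus is at most $S^{14}e^{-u-S}\le\lambda\omega\gamma/2$. Therefore $\sum_{\theta_u\le s<t_j}|c'_s|\ge\gamma/(2\omega)$, and one of these weights has modulus at least $e^u$. As $c_s=0$ for $s\ge\theta_u$, we obtain $\max_{i\le S^3}|a_i|\ge1$.

\emph{A bound on all entries.} By~\eqref{eq:sep} with $j=1$, the cube of side $\omega'=\exp(-2\Delta-\lceil T/\tau\rceil)$ at any state of stage $j$ contains no other state. Its coefficient $\alpha_Q$ enters~\eqref{eq:rel} through one term only. Hence $|a_i|\lambda\omega'^2\le1$, and so $|a_i|\le\exp(S^{13})$, for $i<T_j$.

Let $k\le2S^6$ be given by Lemma~\ref{lem:toep} with $m=T_j$. Consider the $T_j$ random variables
\[
W(\xi_{t_j-l})\quad(0\le l<k),\qquad R_l=\sum_ia_iW(\xi_{t_j-i-l})\quad(0\le l<T_j-k).
\]
Up to terms from before stage $j$, they are the image of the readings of that stage under a square matrix. Its determinant is, up to sign, the minor in Lemma~\ref{lem:toep}.

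The first $k$ variables have $\sd\lesssim1$. By~\eqref{eq:shift} and~\eqref{eq:rel}, $\sd R_l\lesssim e^{-2u+2l/\tau}$. Conditioning does not increase these standard deviations, so Hadamard's inequality gives
\begin{align*}
\Phi_j&\le3S^{10}T_j+\sum_{l<T_j-k}(-2u+2l/\tau)+O(T_j\log S)\\
&\le-2uT_j+T_j^2/\tau+O(S^{10}T_j+S^{18}).
\end{align*}
Since $T_j/\tau\ge S^{11}/2$, the last term is $o(T_j^2/\tau)$.
\end{proof}

\subsection{Lower bound for the stage lengths}

\begin{lemma}[\head{Progress must stall}]\label{lem:block}
Let $a,\ell\ge1$ be integers with $a+8\ell\le S$, and let $m=\tau\ell\Delta$. Then
\[
\sum_{a<j\le a+8\ell}\min\{T_j,m\}^2\ge m^2/100.
\]
\end{lemma}

\begin{proof}
Call these stages \emph{the block}, and let sums over $j$ run over it. We may assume that $T_j\le m$ throughout the block. Put $H=\ell\Delta$. Let $\Sigma$ be the conditional covariance of the readings in the block given those up to $t_a$. Then $\frac12\log\det\Sigma=\sum_j\Phi_j$. We bound $\Sigma$ from below by keeping two families of Gaussian coefficients.

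\emph{One coefficient per reading.} For $t$ in stage $j$, let $Q_t$ be the cube of side $\omega_t=\exp(-u_j-\lceil T_j/\tau\rceil)$ at $\xi_t$. By~\eqref{eq:sep} for $j-1$ and $u_j-u_{j-1}\ge\Delta/2$, it contains no earlier state. The coefficients $\alpha_{Q_t}$ are thus distinct. They enter the readings through the lower triangular matrix
\[
L_{t',t}=\lambda\omega_t^2\chi_{Q_t}(\xi_{t'}).
\]
Its diagonal entries are $\lambda\omega_t^2$, so
\begin{equation}\label{eq:detL}
\log\det L\ge\sum_j(-2u_jT_j-3T_j^2/\tau).
\end{equation}
By~\eqref{eq:speed}, every point of $Q_t$ is at distance at least $\omega_t$ from $\xi^*$. Consequently,
\begin{equation}\label{eq:entryL}
|L_{t',t}|\le\|\xi_{t'}-\xi^*\|^2 .
\end{equation}

\emph{A new impulse response.} Let $Q_*$ be the cube of side $\omega_*=e^{-(a+1)\Delta}$ at $\xi^*$. By~\eqref{eq:speed}, it contains no state up to time $t_a$. The first $m$ coordinates of $\beta_{Q_*}$ enter the readings through
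\[
G_{t,s}=\lambda\omega_*\chi_{Q_*}(\xi_t)(\xi_t-o_{Q_*})_s\qquad(0\le s<m).
\]

Neither family enters a reading up to $t_a$, and all coefficients are independent. With $P=LL^\top$, we therefore have $\Sigma\succeq P+GG^\top$. Lemma~\ref{lem:up} and~\eqref{eq:detL} yield
\begin{equation}\label{eq:info}
\tfrac12\log\det(I+G^\top P^{-1}G)\le\sum_j\Phi_j-\log\det L\le\frac5\tau\sum_jT_j^2.
\end{equation}

\emph{A window of rich inputs.} We now bound the left side of~\eqref{eq:info} from below. Let $u=u_{a+6\ell}\ge a\Delta+6H$, and consider the window $w=[\theta_u,\theta_u+m)$. It lies in the block, because the last $2\ell$ stages last at least $m$ steps. Each $t\in w$ is followed within $m$ steps by a checkpoint $t_j$ with $r_{t_j}\le e^{-u}$. Hence $r_t\le e^{H-u}$ on $w$, and Lemma~\ref{lem:typ}(c) applies.

This bound also gives $\chi_{Q_*}(\xi_t)=1$ on $w$. The rows of $G$ in the window thus form a matrix $G_w$ that differs from $\lambda\omega_*\gamma X\operatorname{diag}(\rho^s)$ by a matrix of rank at most one. Since $\rho^m=e^{-H}$,
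\[
\sigma_{m/8-1}(G_w)\ge\lambda\gamma\omega_*e^{-u-2H}.
\]
Let $P_w$ be the principal submatrix of $P$ on $w$. By~\eqref{eq:entryL}, $\|P_w\|^{1/2}\lesssim e^{2H-2u}$. Moreover, $\omega_*e^{u-4H}\ge e^H$. It follows that
\[
\sigma_{m/8-1}(P_w^{-1/2}G_w)\ge e^{H/2}.
\]
Finally, $G^\top P^{-1}G\succeq G_w^\top P_w^{-1}G_w$. This follows from $y^\top P^{-1}y=\max_z(2z^\top y-z^\top Pz)$ by restricting $z$ to the window.

The left side of~\eqref{eq:info} is therefore at least $(m/8-1)H/2\ge m^2/(18\tau)$. Hence $\sum_jT_j^2\ge m^2/90$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

Let $\ell\le S/16$ be a power of two, and put $m_\ell=\tau\ell\Delta$. Stages $2,\dots,S$ contain at least $S/(20\ell)$ disjoint blocks of $8\ell$ stages. Lemma~\ref{lem:block} gives
\[
\sum_{j=2}^S\frac{\min\{T_j,m_\ell\}^2}{m_\ell}\ge\frac{\tau S\Delta}{2000}.
\]
There are at least $\log S$ such values of $\ell$. For each fixed $j$, two geometric series give
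\[
\sum_\ell\frac{\min\{T_j,m_\ell\}^2}{m_\ell}=\sum_{m_\ell\le T_j}m_\ell+\sum_{m_\ell>T_j}\frac{T_j^2}{m_\ell}\le4T_j.
\]
Summing over $\ell$ and $j$, we obtain $4T\ge\tau S^{12}\log S/2000$, which is~\eqref{eq:target}. Since $S^{12}\sim\frac12\log(1/\eps)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{sec:pflip}

\emph{Upper bound.} We use the waiting scheme of~\cite{tp} with growing waiting times. Start from $a_1=0$. In iteration $k$, let $b=\delta_k/(2\kappa\sqrt n)$. Hold each of $a_k,a_k+be_1,\dots,a_k+be_n$ for $\lceil\tau(k/\kappa+\Lambda')\rceil$ steps. Then take a gradient step of length $1/\kappa$, using forward differences of the final readings.

Inductively, $\|a_k-x^*\|\le\delta_k$, so inputs and states are bounded. Each final reading is then within $K'e^{-\Lambda'}\delta_k^2$ of the value of $f$, where $K'$ depends only on $M,\tau$. The gradient error is at most
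\[
\delta_k/4+4n\kappa K'e^{-\Lambda'}\delta_k\le\delta_k/2
\]
for a suitable constant $\Lambda'$. As before, $\|a_{k+1}-x^*\|\le\delta_{k+1}$. After $O(\kappa\log(1/\eps))$ iterations, hold the last iterate for $O(\tau\log(1/\eps))$ steps. This achieves~\eqref{eq:goal} in time $O(n\kappa\tau\log^2(1/\eps))$.

\emph{Lower bound.} We use nested intervals, as in static lower bounds~\cite{ny}, and hide each level until the plant is nearly at rest. Let $q\le1/18$ be a small absolute constant, and let $J$ be the largest integer with $q^{J+1}\ge\eps$. With independent uniform signs $\zeta_1,\dots,\zeta_J$, define
\[
z_1=0,\qquad z_{j+1}=z_j+8\zeta_jq^{j+1},\qquad I_j=[z_j-q^j,\ z_j+q^j].
\]
Let $\chi$ be a smooth cutoff, equal to one on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Put
\[
\psi_j(x)=\chi\big((x-z_j)/q^j\big)\big[(x-z_{j+1})^2-(x-z_j)^2\big].
\]
The bracket is affine in $x$, and $|\psi_j^{(i)}|\le Cq\,q^{(2-i)j}$ for $i=0,1,2$. Moreover, $\psi_j''$ vanishes on the middle half of $I_j$, which contains $I_{j+1}$. For small $q$, the function $f(x)=x^2+\sum_{j\le J}\psi_j(x)$ thus has $1\le f''\le3$. Its minimizer is $z_{J+1}$.

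The state is $(x_t,E_t)$, initially zero. With $\mu=\rho\sqrt{1-\rho^2}$, let
\[
E_t=\rho^2E_{t-1}+\mu|x_t-x_{t-1}|,\qquad
h(x,E)=x^2+\sum_{j\le J}\psi_j(x)\max\{0,\,1-|E|q^{-3j/2}\}.
\]
Since $\rho^4+\mu^2=\rho^2$, the dynamics contract by $\rho$. The sum in $h$ is $1$-Lipschitz for small $q$, and the steady-state cost is $f$. The plant is therefore Lipschitz in our sense.

Fix the seed of the controller. Let $\theta_j$ now be the first time $t\ge1$ with $x_t\in I_j$ and $E_t<q^{3j/2}$. Before this time, no term of index at least $j$ contributes to a reading. Thus $\theta_j$ and the inputs up to $\theta_j$ depend only on $\zeta_1,\dots,\zeta_{j-1}$.

Call $j$ \emph{slow} if $\theta_j=\infty$ or $x_{\theta_j}$ is at distance at least $7q^{j+1}$ from $I_{j+1}$. Given the earlier signs, $j$ is slow with probability at least $1/2$. If $j$ is slow and $\theta_{j+1}<\infty$, then
\[
7\mu q^{j+1}\rho^{2(\theta_{j+1}-\theta_j)}\le E_{\theta_{j+1}}<q^{3(j+1)/2}.
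\]
For large $j$, this gives $\theta_{j+1}-\theta_j\ge\tau j/8$. By Azuma's inequality, with probability $1-o(1)$ at least $J/8$ indices in $[J/2,J-2]$ are slow. In that case $\theta_{J-1}\ge\tau J^2/128$.

On the event $T<\theta_{J-1}$, the input $x_T$ does not depend on $\zeta_{J-1},\zeta_J$. It is within $\eps$ of at most one of the four possible minimizers. Hence any $T<\tau J^2/128$ gives success probability at most $1/4+o(1)$. \qed

\section{Applications to aggregative optimization}\label{sec:app}

\textit{(Agents with dynamics)} In aggregative feedback optimization~\cite{cmn}, each agent is a stable system and its cost in~\eqref{eq:agg} is evaluated at its state. Suppose that the agents measure only the current values of their costs and aggregation maps. Give one agent the plant of Theorem~\ref{thm:lower}, and give the others known quadratic costs. The lower bound then holds for any number of agents and any communication protocol. In particular, no extension of \texttt{ARGFree} to this setting can guarantee a linear rate over the class, whatever filter shapes its exploration.

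\textit{(Consensus trackers)} Let $x_t$ be the probed decision in~\cite{src}, and let $\phi$ and $\tilde f$ stack the local maps. With a doubly stochastic matrix $A$ acting across agents, the two trackers are
\[
s_t=As_{t-1}+\phi(x_t)-\phi(x_{t-1}),\qquad
\mathbf y_t=A\mathbf y_{t-1}+\tilde f(x_t,s_t)-\tilde f(x_{t-1},s_{t-1}).
\]
The offsets $w_t=s_t-\phi(x_t)$ and $w'_t=\mathbf y_t-\tilde f(x_t,s_t)$ start at zero, keep zero mean across agents, and obey
\[
w_t=Aw_{t-1}+(A-I)\phi(x_{t-1}),\qquad
w'_t=Aw'_{t-1}+(A-I)\tilde f(x_{t-1},s_{t-1}).
\]
Let $\rho_A<1$ be the norm of $A$ on zero-mean vectors. The system for $(x_t,w_t,w'_t)$ is triangular. On bounded sets, after rescaling its blocks, it contracts by any chosen factor in $(\rho_A,1)$. Every entry of $\mathbf y_t$ has steady-state value $f(x)$.

The upper bound of Theorem~\ref{thm:lip} uses only bounded inputs and a fixed schedule, so each agent can run it on its own coordinates from its own entry of $\mathbf y_t$. This gives exact convergence with merely Lipschitz local maps. Our lower bounds limit any guarantee that uses a tracker only through its contraction and regularity constants. They do not restrict methods that redesign the messages or query the local costs separately.

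\section{Conclusions}\label{sec:concl}

For smooth and strongly convex steady-state costs, the best guaranteed error of model-free feedback optimization is $\exp(-\Theta(t/\log t))$ over smooth plants and $\exp(-\Theta(\sqrt t))$ over Lipschitz plants. The conflict between exploration and tracking observed in~\cite{src} can thus be greatly reduced by learning the transient, but for general plants it cannot be removed.

The bounds match in $\eps$ and $\tau$. The dependence on $n$ remains open, as does the dependence on $\kappa$ in Theorem~\ref{thm:lip}. Theorem~\ref{thm:lower} does not cover classes with a fixed plant order or a uniformly Lipschitz Hessian. The upper bounds assume exact readings, and their counterpart under noise is a natural next question.

\appendices

\section{Proof of Lemma~\ref{lem:toep}}\label{app:toep}

For $\mu\in[S^7,2S^7]$, consider $\max_i(\log|a_i|-\mu i)$. This convex piecewise affine function is at least $-\mu S^3$. Every maximizing index is therefore at most $S^6+S^3<2S^6$. So some index $k$ is a maximizer on an interval of length at least $S/2\ge4$.

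Let $\mu$ be the midpoint of that interval. Maximality at $\mu-2$, $\mu$, and $\mu+2$ gives
\[
|a_i|e^{-\mu(i-k)}\le|a_k|e^{-2|i-k|},\qquad |a_k|\ge e^{-2S^{10}}.
\]
The matrix $(a_{k+i-i'})$ is diagonally similar to $(a_{k+i-i'}e^{-\mu(i-i')})$. The latter has diagonal entries $a_k$, and the moduli of the other entries in a row sum to at most $2|a_k|/(e^2-1)<|a_k|/2$. By Gershgorin's theorem, every eigenvalue has modulus at least $|a_k|/2\ge e^{-3S^{10}}$. \qed

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Let $K$ denote quantities polynomial in $M,\tau$. Let $A_a$ and $B_a$ be the derivatives of $F$ in $\xi$ and $x$ at $(\pi(a),a)$, and define
\[
g_s(a)^\top=\nabla h(\pi(a))^\top A_a^sB_a.
\]
We have $\|A_a\|\le\rho$, and $\pi$ is $M/(1-\rho)$-Lipschitz with derivative $(I-A_a)^{-1}B_a$. This gives the identity in~\eqref{eq:kernel}. The two inequalities follow from $\|A_a^s-A_{a'}^s\|\le s\rho^{s-1}\|A_a-A_{a'}\|$ and $(s+1)\rho^s\le K\vartheta^{2s}$.

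Put $d_t=\xi_t-\pi(a)$. Contraction and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dt}
\|d_t\|^2\le K\Big(\rho^t+\sum_{s<t}\rho^s\|x_{t-s}-a\|^2\Big).
\end{equation}
By Assumption~\ref{as:smooth},
\begin{align*}
\|d_t-A_ad_{t-1}-B_a(x_t-a)\|&\le\tfrac M2\big(\|d_{t-1}\|^2+\|x_t-a\|^2\big),\\
|y_t-f(a)-\nabla h(\pi(a))^\top d_t|&\le\tfrac M2\|d_t\|^2.
\end{align*}
Unroll the first relation and insert~\eqref{eq:dt}. The left side of~\eqref{eq:taylor} is then at most
\[
K\Big((t+1)\rho^t+\sum_{s<t}(s+1)\rho^s\|x_{t-s}-a\|^2\Big).
\]
Using $(s+1)\rho^s\le K\vartheta^{2s}$ once more proves~\eqref{eq:taylor}. \qed

\begin{thebibliography}{99}
\bibitem{src} A. Mehrnoosh, G. Speciale, R. Brumali, G. Notarstefano, and G. Bianchin, ``Model-free aggregative cooperative optimization via randomized gradient-free minimization and exploration momentum,'' arXiv:2604.07164, 2026.
\bibitem{lxh} X. Li, L. Xie, and Y. Hong, ``Distributed aggregative optimization over multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
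\bibitem{ns} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol. 17, 2017.
\bibitem{col} M. Colombino, E. Dall'Anese, and A. Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, 2020.
\bibitem{bia} G. Bianchin, J. Cort\'es, J. I. Poveda, and E. Dall'Anese, ``Time-varying optimization of LTI systems via projected primal-dual gradient flows,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 9, 2022.
\bibitem{he} Z. He, S. Bolognani, J. He, F. D\"orfler, and X. Guan, ``Model-free nonlinear feedback optimization,'' arXiv:2201.02395, 2022.
\bibitem{mb} A. Mehrnoosh and G. Bianchin, ``Two-point random gradient-free methods for model-free feedback optimization,'' arXiv:2509.11666, 2025.
\bibitem{cmn} G. Carnevale, N. Mimmo, and G. Notarstefano, ``Nonconvex distributed feedback optimization for aggregative cooperative robotics,'' arXiv:2302.01892, 2023.
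\bibitem{kw} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{tp} A. R. Teel and D. Popovi\'c, ``Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming,'' in \emph{Proc. American Control Conf.}, 2001.
\bibitem{bi} W. Bamberger and R. Isermann, ``Adaptive on-line steady-state optimization of slow dynamic processes,'' \emph{Automatica}, vol. 14, 1978.
\bibitem{ydk} C. T. Yilmaz, M. Diagne, and M. Krsti\'c, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ker} P. Kerger, ``Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values,'' arXiv:2607.13335, 2026.
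\bibitem{wu} W. Wu et al., ``Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization,'' arXiv:2609.18728, 2026.
\bibitem{dorn} Y. Dorn et al., ``Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems,'' arXiv:2610.00345, 2026.
\bibitem{skks} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010.
\bibitem{pd} M. P\u{a}tra\c{s}cu and E. D. Demaine, ``Logarithmic lower bounds in the cell-probe model,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
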